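\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Err}{\operatorname{Err}}

\title[Model-free separation of a max-mixture]{Model-free separation of the two components of a spatial max-mixture process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A max-mixture $Z=\max\{aX,(1-a)Y\}$ combines a max-stable process $X$ with an inverted max-stable process $Y$, in order to describe both asymptotic dependence and asymptotic independence. We show that the laws of both hidden processes can be recovered from $Z$, with no parametric model and no smoothness assumption. The decomposition is a Lipschitz function of the distribution of $Z$ above any fixed threshold, uniformly over configurations of sites. From the ranks of $N$ replications, the dependence function of $X$ is therefore estimated at rate $N^{-1/2}$, and so is that of $Y$ away from the boundary of the simplex. On the whole simplex we find the exact minimax rate for $Y$, which has a phase transition: for two sites it is $N^{-1/2}$, $(\log\log N/N)^{1/2}$ or $N^{-(1-a)}$ according as $a<1/2$, $a=1/2$ or $a>1/2$. Finally, we determine how far one can extrapolate when the dependence class is unknown. If the coefficient of tail dependence $\eta$ lies in $(1/2,1)$, joint exceedance probabilities can be estimated with vanishing relative error down to $N^{-1/(2-2\eta)}$, and in general no further.
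\end{abstract}

\maketitle

\section{Introduction}

The classical models for spatial extremes are max-stable processes \citep{dH84,Sch02,KSH09,Op13}. For a process $Z$ with identical margins, two sites $s,s'$ are asymptotically dependent (AD) when
\[
\chi(s,s')=\lim_{z\to\infty}\PP\{Z(s)>z\mid Z(s')>z\}
\]
is positive, and asymptotically independent (AI) when it vanishes. Under max-stability, AI occurs only through exact independence, whereas environmental data often show a dependence that fades gradually as the level rises \citep{HW20}. To cover both behaviours, \citet{WT12} introduced the max-mixtures
\begin{equation}\label{mm}
Z(s)=\max\{aX(s),(1-a)Y(s)\},\qquad s\in\mathcal S,
\end{equation}
where $a\in[0,1]$, $X$ is max-stable and $Y$ is an independent inverted max-stable process. In terms of copulas, this is a case of the product construction studied by \citet{Li08}.

These processes are usually fitted by choosing one parametric family for $X$ and another for $Y$ \citep{BGT16,AMRV17}. \citet{AMR18} stressed that a wrong choice can badly distort the probabilities of simultaneous extremes, and proposed to dispense with it. They fit $a$ and the two pairwise extremal coefficients to $F^\lambda$-madograms, and obtain consistency under two injectivity hypotheses for which they report numerical evidence. A madogram of this kind sees only the diagonal of a bivariate distribution function. Their work thus raises two wider questions. Can the entire laws of $X$ and $Y$ be learned without a model? And how rare an event can then be assessed?

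Existing nonparametric theory does not answer them. A single max-stable law, observed directly, can be estimated at rate $N^{-1/2}$ \citep{GS09,GuS12}. \citet{CFN20} estimate an unknown max-stable structure distorted by a parametric Archimedean generator. Methods that assume only a tail limit, under AD or AI, use a vanishing fraction of the sample and converge more slowly \citep{DH98,DDFH04,LEV21}. Consistent estimators of very small probabilities, or of their logarithms, are given for a fixed distribution by \citet{DDFH04} and \citet{dV16}. In \eqref{mm} there are two unknown functions, and each process hides the other.

In this paper we answer both questions.
\begin{enumerate}
\item The triple formed by $a$ and the dependence functions of $aX$ and $Y$ is a Lipschitz function of the distribution of $Z$ above any fixed threshold (Theorem \ref{stab}). The constant does not deteriorate when sites come close together. On a network of $m$ stations, all $K$-variate structures are estimated simultaneously at rate $(\log m/N)^{1/2}$ (Theorem \ref{rootn}). For $Y$, this holds away from the boundary of the simplex.
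\item Near that boundary $X$ masks $Y$. We obtain the exact local minimax rate for the whole dependence function of $Y$, in every dimension, and an estimator that adapts to it (Theorem \ref{mask}).
\item Conditional exceedance probabilities are estimated at rate $N^{-1/2}$ uniformly in the threshold. The resulting range of extrapolation cannot be improved in general (Theorem \ref{horizon}).
\end{enumerate}
The separation rests on the fact that $X$ and $Y$ are self-similar under two different groups of transformations. An error in one component can be offset by an error in the other at one level, but not at all levels.

Section \ref{s2} recalls the models. Section \ref{s3} separates the two components, Section \ref{s4} deals with masking, and Section \ref{s5} with simultaneous exceedances. The technical lemmas are proved in the appendices.

\section{Models for spatial extremes}\label{s2}

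Throughout, $\mathcal S\subset\R^d$ is compact, possibly finite. Neither stationarity nor isotropy is needed. Once sites $\mathbf s=(s_1,\dots,s_K)$ are fixed, we identify a process with the vector of its values. Functions and inequalities apply to vectors coordinatewise. We write $|t|=\max_j|t_j|$, $\one=(1,\dots,1)$, $e_j$ for the unit vectors, and $t_I$ for the vector equal to $t$ on $I$ and to $0$ elsewhere. We put $\|f\|=\sup_{[0,1]^K}|f|$. The constants $C,c>0$ may change from line to line.

\subsection{Max-stable processes}
A max-stable process $X$ with unit Fr\'echet margins satisfies
\begin{equation}\label{spec}
\PP(1/X\ge t)=e^{-\ell_X(t)},\qquad \ell_X(t)=\int\max_j t_jq_j\,\sigma(dq),\qquad t\in[0,\infty)^K,
\end{equation}
where $\sigma$ is a measure on $\{q\ge0:|q|=1\}$ with $\int q_j\,d\sigma=1$. Let $\mathcal L_K$ be the set of these \emph{stable tail dependence functions}. They are homogeneous of order one, convex, nondecreasing and $1$-Lipschitz in each variable, and $|t|\le\ell(t)\le\sum_jt_j$. The set $\mathcal L_K$ is convex and compact for $\|\cdot\|$. For two sites, the extremal coefficient $\theta_X=\ell_X(1,1)$ equals $1$ under complete dependence and $2$ under independence.

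\subsection{Inverted max-stable processes and max-mixtures}
Let $\phi(x)=-\log(1-e^{-x})$, a decreasing involution of $[0,\infty]$. An inverted max-stable process is $Y=1/\phi(E)$, where $1/E$ is max-stable with unit Fr\'echet margins. We denote by $\ell_Y$ and $\theta_Y$ the dependence function and extremal coefficient of $1/E$. For $I\subset\{1,\dots,K\}$, put
\[
S_I(t)=\PP(1/Y_j<t_j,\ j\in I)=\exp\{-\ell_Y(\phi(t)_I)\},\qquad H(t)=\PP(1/Y\ge t),
\]
and $S=S_{\{1,\dots,K\}}$. By inclusion and exclusion,
\begin{equation}\label{ie}
H(t)=\sum_I(-1)^{\#I}S_I(t),\qquad S_I(t)=\sum_{J\subset I}(-1)^{\#J}H(t_J).
\end{equation}
The homogeneity of $\ell_Y$ reads
\begin{equation}\label{scal}
S_I(t)=S_I(t^{(k)})^k,\qquad\text{where } t^{(k)}=\phi(\phi(t)/k),\quad k>0.
\end{equation}
Let $b=1-a$. The max-mixture \eqref{mm} has unit Fr\'echet margins, and
\begin{equation}\label{G}
G(t):=\PP(1/Z\ge t)=e^{-a\ell_X(t)}H(bt).
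\end{equation}
When $b>0$ we also use the rescaled form
\begin{equation}\label{F}
F(t):=G(t/b)=e^{-M(t)}H(t),\qquad M=(a/b)\,\ell_X.
\end{equation}
Thus $b/Z=\min(V,1/Y)$, where $V=b/(aX)$ satisfies $\PP(V\ge t)=e^{-M(t)}$. A max-mixture is always understood to come with its representation. Objects attached to $Z'$ or $Z''$ carry the same primes.

\section{Separation of the two components}\label{s3}

For two sites, $\log G(r,r)=g_\psi(r)$, where $\psi=(a\theta_X,b,\theta_Y)$ and
\[
g_{(u,b,\theta)}(r)=-ur+\log\{2e^{-br}-1+(1-e^{-br})^\theta\},\qquad (u,b,\theta)\in\Psi=[0,2]\times[0,1]\times[1,2].
\]
We begin with an elementary lemma, which allows us to bring two max-mixtures to the common scale \eqref{F}.

\begin{lemma}\label{diag}
Let $t_0>0$.
\begin{enumerate}
\item[(i)] The function $g_{(u,b,\theta)}$ is linear on $[0,t_0]$ if and only if $b=0$ or $\theta\in\{1,2\}$.
\item[(ii)] Suppose that $g_\psi$ is not linear. If $\psi',\psi''\in\Psi$ and $g_{\psi'},g_{\psi''}$ are close enough to $g_\psi$ in $C[0,t_0]$, then $|\psi'-\psi''|\le C\sup_{[0,t_0]}|g_{\psi'}-g_{\psi''}|$.
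\end{enumerate}
\end{lemma}

\begin{proof}
Linearity in the stated cases is immediate. In the other cases,
\[
g_\psi(r)=-(u+2b)r+b^\theta r^\theta+O(r^2),\qquad r\to0.
\]
This proves (i), and shows that a nonlinear $g_\psi$ determines $\psi$. By compactness of $\Psi$, the points $\psi',\psi''$ in (ii) are then close to $\psi$. Near $\psi$, the map from parameters to $C[0,t_0]$ is continuously differentiable. Its partial derivatives are
\[
-r,\qquad -2r+\theta b^{\theta-1}r^\theta+O(r^2),\qquad (1+o(1))(br)^\theta\log r.
\]
They are linearly independent, so the differential is injective, and (ii) follows.
\end{proof}

The next proposition is the central step. It covers every pair of dependence structures, apart from an exchange between complete dependence and independence.

\begin{prop}\label{sep}
Let $K\ge1$, $0<\tau\le1/(2K)$, $c_0>0$ and $\rho>0$. Let $F=e^{-M}H$ and $F'=e^{-M'}H'$ be of the form \eqref{F}, with $a/b\le c_0$ and $a'/b'\le c_0$. Assume that $|\theta_Y-\theta_{Y'}|\le1-\rho$ for every pair of sites. Then
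\[
\|M-M'\|+\max_I\sup_{|t|\le\tau}|S_I(t)-S'_I(t)|\le C\delta,\qquad \delta=\sup_{|t|\le\tau}|F(t)-F'(t)|,
\]
where $C$ depends only on $K,\tau,c_0,\rho$.
\end{prop}

\begin{proof}
For $|t|\le\tau$ we have $H,H'\ge1-K\tau\ge1/2$, and $F,F'$ are bounded below. Hence
\begin{equation}\label{xi}
\xi(t):=M'(t)-M(t)=\log H'(t)-\log H(t)+O(\delta),\qquad|t|\le\tau.
\end{equation}
In view of \eqref{ie} and \eqref{xi}, it suffices to prove $\|\xi\|\le C\delta$. We use induction on $K$. For $K=1$ the bound holds because $H=H'$.

Let $K\ge2$. The induction hypothesis gives $S_I'-S_I=O(\delta)$ for all proper subsets $I$. So $H'-H=(-1)^K(S'-S)+O(\delta)$, and \eqref{xi} becomes
\begin{equation}\label{link}
|S'(t)-S(t)|=\Lambda(t)\,|\xi(t)|+O(\delta),\qquad|t|\le\tau,
\end{equation}
with $\Lambda(t)$ between $H(t)$ and $H'(t)$. In particular $1/2\le\Lambda\le1$.

Suppose that no constant works. There is then a sequence of examples with $A_n=\|\xi_n\|>0$ and $\delta_n=o(A_n)$. As $A_n$ is bounded, $\delta_n\to0$. By homogeneity, $|\xi_n(t)|\le A_n|t|$, with equality at some $u_n$ such that $|u_n|=1$. Along a subsequence, $u_n\to u$, the functions $M_n,M'_n$ converge, and $\ell_{Y_n}\to\ell$, $\ell_{Y'_n}\to\ell'$.

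We now move the point of largest discrepancy by the two scalings. Fix $r\in(0,\tau]$ and $k>0$ with $r^{(k)}\le\tau$, taking $k\ge1$ if $u$ has a zero coordinate. Put $t_n=ru_n$, so that $|t_n^{(k)}|=r^{(k)}$. By \eqref{scal} and the mean value theorem,
\[
|S'_n-S_n|(t_n)=k\,w_n^{k-1}\,|S'_n-S_n|(t_n^{(k)}),
\]
with $w_n$ between $S_n(t_n^{(k)})$ and $S'_n(t_n^{(k)})$. Apply \eqref{link} on both sides and divide by $A_n$:
\begin{equation}\label{key}
\Lambda_n(t_n)\,r\le k\,w_n^{k-1}\big\{\Lambda_n(t_n^{(k)})\,r^{(k)}+o(1)\big\}+o(1).
\end{equation}
We show that \eqref{key} fails for some $(r,k)$. Let $x_0=\phi(\tau)$.

\emph{Case 1: $\vartheta=\min\{\ell(\one),\ell'(\one)\}>1$.} Take $k>1$ and $r=\phi(kx_0)\ge e^{-kx_0}$. Then $r^{(k)}=\tau$ and $\limsup w_n\le e^{-\vartheta x_0}$. So \eqref{key} gives $e^{-kx_0}/2\le k\tau e^{-(k-1)\vartheta x_0}$, which is false for large $k$.

Outside Case 1, one limit is completely dependent, say $\ell(x)=|x|$, and its function $H$ is $e^{-|t|}$. Letting $n\to\infty$ in \eqref{xi}, the limit of $\log H'_n$ is linear on the diagonal of each pair of sites. By Lemma \ref{diag}(i), each pairwise coefficient of $\ell'$ is $1$ or $2$. The hypothesis excludes $2$. Hence $\ell'(x)=|x|$ as well. Put $\alpha=\min_ju_j$.

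\emph{Case 2: $\ell=\ell'=|\cdot|$ and $\alpha=0$.} Take $k=2$ and $r=\phi(2x_0)$. Then $w_n$ is at most the smallest coordinate of $t_n^{(2)}$, which tends to $0$. So \eqref{key} gives $r/2\le0$, which is false.

\emph{Case 3: $\ell=\ell'=|\cdot|$ and $\alpha>0$.} Fix $r<\tau$. For all $k$ near $1$ we have $w_n\to e^{-\phi(\alpha r)/k}$, and \eqref{key} yields
\[
re^{-r}\le k\,\exp\{-(1-1/k)\phi(\alpha r)\}\;r^{(k)}\exp(-r^{(k)}).
\]
Equality holds at $k=1$, so the logarithmic derivative of the right side vanishes there. The derivative of $r^{(k)}$ at $k=1$ is $(e^r-1)\phi(r)$. Therefore
\[
1-\phi(\alpha r)+(1/r-1)(e^r-1)\phi(r)=0\qquad\text{for all } r\in(0,\tau).
\]
But $\phi(r)=-\log r+O(r)$ and $(1/r-1)(e^r-1)=1-r/2+O(r^2)$. The left side thus equals $1+\log\alpha+\frac12r\log r+O(r)$, which cannot vanish identically. This last contradiction completes the proof.
\end{proof}

We return to the spatial process $Z$, with $X$ and $Y$ continuous in probability. We make two assumptions.
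\begin{itemize}
\item $A_1$: $a<1$, and some pair of sites $(s_*,s_*')$ has $1<\theta_Y<2$.
\item $A_2$: for distinct sites $s,s'$ one has $\theta_Y>1$, and if $\theta_Y=2$ then $\PP\{Z(s)=Z(s')\}=0$.
\end{itemize}

\begin{remark}
If $A_1$ fails, $Z$ is itself max-stable, and so has a representation with $a=1$ and any $Y$. Assumption $A_2$ removes a second ambiguity: when $a=1/2$, an independent pair $X$ and a completely dependent pair $Y$ can be exchanged. It holds for the usual nondegenerate Smith, Brown--Resnick, extremal-$t$ and truncated extremal Gaussian models, which have no ties.
\end{remark}

Fix $K\ge2$, $t_0>0$ and $\kappa\in(0,1)$. Call \emph{network} a finite set $\NN\subset\mathcal S$ containing $s_*$ and $s'_*$. For max-mixtures $Z',Z''$ on $\NN$, define
\begin{align*}
D(Z',Z'')&=\max_{\mathbf s\in\NN^K}\ \sup_{|t|\le t_0}|G'(t)-G''(t)|,\\
\Err(Z',Z'')&=|a'-a''|+\max_{\mathbf s\in\NN^K}\Big\{\|a'\ell_{X'}-a''\ell_{X''}\|+\sup_{[\kappa,1]^K}|\ell_{Y'}-\ell_{Y''}|\Big\}.
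\end{align*}
The first quantity compares the observable distribution functions above the threshold $1/t_0$. The second compares the hidden components.

\begin{theorem}\label{stab}
Let $Z$ satisfy $A_1$ and $A_2$. There are $C,\delta_0>0$, which do not depend on the network, such that
\[
\Err(Z',Z'')\le C\,D(Z',Z'')
\]
for all max-mixtures $Z',Z''$ on $\NN$ within $D$-distance $\delta_0$ of $Z$. In particular, the finite-dimensional distribution functions of $Z$ above any threshold determine $a$ and the laws of the processes $aX$ and $Y$.
\end{theorem}

\begin{proof}
Write $D=D(Z',Z'')$. For two sites $G(r,r)\ge e^{-2r}$, so Lemma \ref{diag}(ii) applies at $(s_*,s'_*)$. For small $\delta_0$ it gives $|b'-b''|\le CD$ and $|b'-b|+|b''-b|\le C\delta_0$. In particular $b',b''\ge b/2$.

We claim that, for some $\rho>0$ and small $\delta_0$, $|\theta_{Y'}-\theta_{Y''}|\le1-\rho$ at every pair of every network. Otherwise, let $\delta_0\to0$ and use the compactness of $\mathcal S$ and $\mathcal L_2$. We obtain sites $s,s'\in\mathcal S$ and two bivariate max-mixtures with coefficient $a<1$. The first has a completely dependent inverted component, and the second an independent one. By continuity in probability, both have the same function $G$ as $(Z(s),Z(s'))$ on $[0,t_0]^2$.

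These two laws are max-stable. By Lemma \ref{diag}(i), $\theta_Y(s,s')\in\{1,2\}$, so $(Z(s),Z(s'))$ is max-stable too. By homogeneity the three laws coincide. A tie has positive probability under the first law, and probability less than one under the second. Under the third, it has probability one if $s=s'$ and zero otherwise, by $A_2$. This contradiction proves the claim.

Take $\tau=\min\{bt_0/2,1/(2K)\}$. Since $G'$ is $1$-Lipschitz in each variable,
\[
|F'(t)-F''(t)|\le D+K\tau|1/b'-1/b''|\le CD,\qquad|t|\le\tau.
\]
Proposition \ref{sep} gives, for every $\mathbf s\in\NN^K$,
\begin{equation}\label{both}
\|M'-M''\|\le CD,\qquad \max_I\sup_{|t|\le\tau}|S'_I(t)-S''_I(t)|\le CD.
\end{equation}
The first bound controls $a'\ell_{X'}-a''\ell_{X''}=b'M'-b''M''$. For $x\in[\kappa,1]^K$, apply the second at $t=\phi(\phi(\tau)x/\kappa)$. There $S'(t)=\exp\{-\phi(\tau)\ell_{Y'}(x)/\kappa\}$ is bounded below, as is $S''(t)$. Hence $|\ell_{Y'}(x)-\ell_{Y''}(x)|\le CD$. The last assertion follows because $K$, $\kappa$ and $\NN$ are arbitrary.
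\end{proof}

We can now describe the estimator. We observe independent copies $Z_1,\dots,Z_N$ of $Z$ on a network of $m$ sites, possibly after unknown increasing transformations of the margins. Let $R_i(s)$ be the rank of $Z_i(s)$ among the observations at $s$, and put
\[
\widehat G(t)=\frac1N\sum_{i=1}^N\II\{R_i(s_j)\le Ne^{-t_j},\ j=1,\dots,K\},\qquad\mathbf s\in\NN^K.
\]
Following the minimum distance method \citep{Wo57}, let $\widehat Z$ be a max-mixture on $\NN$ whose $D$-distance to $\widehat G$ is minimal up to $1/N$. It may be selected from a fixed finite subset of the compact set $[0,1]\times\mathcal L_m^2$. Denote its components by $\widehat a,\widehat\ell_X,\widehat\ell_Y$.

\begin{theorem}\label{rootn}
Let $Z$ satisfy $A_1$ and $A_2$. There is a constant $C$, which does not depend on the network, such that for all $N\ge1$ and $y>0$,
\[
\PP\Big\{\Err(\widehat Z,Z)>C\sqrt{(\log m+y)/N}\Big\}\le e^{-y}.
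\]
The same bound holds for $\Err(\widehat Z,Z')$ when the data come from any max-mixture $Z'$ with $D(Z,Z')\le\delta_0/2$.
\end{theorem}

\begin{proof}
Let $G_N(t)$ be the empirical frequency of $\{1/Z\ge t\}$, on the Fr\'echet scale. For each $j$, the index sets $\{i:R_i(s_j)\le Ne^{-t_j}\}$ and $\{i:1/Z_i(s_j)\ge t_j\}$ are nested. Comparing their sizes gives
\[
\sup|\widehat G-G|\le(K+1)\sup|G_N-G|+K/N.
\]
Orthants form a VC class, so $\EE\sup|G_N-G|\le C_KN^{-1/2}$. Use the bounded differences inequality and a union bound over the $m^K$ tuples. With probability at least $1-e^{-y}$,
\begin{equation}\label{Dhat}
D(\widehat Z,Z)\le2\max_{\mathbf s}\sup|\widehat G-G|+1/N\le C_K\sqrt{(\log m+y)/N}.
\end{equation}
If the right side is at most $\delta_0/2$, apply Theorem \ref{stab}. Otherwise use $\Err\le2K+1$. The argument for $Z'$ is the same.
\end{proof}

\begin{remark}
The estimator uses only the ranks above $Ne^{-t_0}$. The proof is unchanged if the $K$-variate copulas of the data agree with those of a max-mixture only on $[e^{-t_0},1]^K$, as is assumed in censored likelihood fits. In particular, $\chi=a(2-\theta_X)$ and $\theta_Y$ are estimated at the parametric rate from a threshold that does not grow with $N$.
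\end{remark}

\section{Masking of the inverted component}\label{s4}

From now on $\mathcal S=\NN$ consists of $K\ge2$ distinct sites. Theorem \ref{rootn} estimates $\ell_Y(x)$ when the coordinates of $x$ are comparable. The remaining directions correspond to low values of $Y$ at some sites, and these are visible only if $X$ is low there too. The size of this effect is measured by
\[
\mu=\max_jM(\one-e_j)=\frac a{1-a}\,\max_j\ell_X(\one-e_j).
\]
The last factor is the largest extremal coefficient of $X$ over $K-1$ of the sites. Define
\[
v_N=\begin{cases}N^{-1/2}&\text{if }\mu<1,\\ (\log\log N/N)^{1/2}&\text{if }\mu=1,\\ N^{-1/(1+\mu)}&\text{if }\mu>1.\end{cases}
\]

We remove $X$ by inverse probability of censoring weighting, as in survival analysis \citep{LY93}. Let $\widehat b,\widehat M,\widehat\mu$ be the quantities attached to $\widehat Z$, and put
\[
\widehat L=\frac{\log N}{1+\widehat\mu},\qquad\widetilde H(t)=e^{\widehat M(t)}\,\widehat G(t/\widehat b).
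\]
For $|x|=1$, set $t=\phi(x)\wedge\widehat L$ and
\[
\widetilde\ell_Y(x)=-\log\max\Big\{e^{-K},\ \sum_J(-1)^{\#J}\widetilde H(t_J)\Big\}.
\]
Extend $\widetilde\ell_Y$ by homogeneity. If $\widehat b=0$, define it arbitrarily. This estimator uses only ranks and requires no knowledge of $\mu$.

Let $\mathcal B_\rho$ be the set of max-mixtures $Z'$ with $a'=a$, $\ell_{X'}=\ell_X$ and $\|\ell_{Y'}-\ell_Y\|\le\rho$.

\begin{theorem}\label{mask}
Let $Z$ satisfy $A_1$ and $A_2$, and let $\rho>0$ be small enough.
\begin{enumerate}
\item[(i)] $\|\widetilde\ell_Y-\ell_{Y'}\|=O_P(v_N)$, uniformly over sampling distributions $Z'\in\mathcal B_\rho$.
\item[(ii)] There is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\check\ell}\ \sup_{Z'\in\mathcal B_\rho}\PP_{Z'}\big(\|\check\ell-\ell_{Y'}\|\ge cv_N\big)>0.
\]
The infimum is over all estimators, including those that use the true margins, $a$ and $\ell_X$.
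\end{enumerate}
\end{theorem}

Part (ii) is proved in Appendix B. Part (i) uses the following lemma, proved in Appendix A. Let $F_N(t)$ be the empirical frequency of $\{b/Z\ge t\}$, and put $\Xi_N=e^M(F_N-F)$ and $L_N=\log N/(1+\mu)$.

\begin{lemma}\label{weighted}
For each $B>0$, uniformly in $\ell_Y$,
\[
\sup\big\{|\Xi_N(t)|:\ |t|\le L_N+B,\ \min_jt_j\le B\big\}=O_P(v_N).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{mask}(i)]
By \eqref{ie}, $D(Z,Z')\le2^K\rho$ on $\mathcal B_\rho$. Theorem \ref{rootn} thus applies uniformly there, as do all the bounds below, and we drop the primes. The errors of $\widehat b$, $\widehat M$ and $\widehat\mu$ are $O_P(N^{-1/2})$. Hence $\widehat L=L_N+o_P(1)$ and $e^{-\widehat L}=O_P(v_N)$.

With $x,t$ as in the definition of $\widetilde\ell_Y$, we have $\phi(t)=x\vee\phi(\widehat L)$. Therefore
\[
|S(t)-e^{-\ell_Y(x)}|\le K\phi(\widehat L)=O_P(v_N).
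\]
Also $e^{-\ell_Y(x)}\ge e^{-K}$ and $\phi(1)<1$. By \eqref{ie}, it suffices to show that $\widetilde H-H=O_P(v_N)$ uniformly on $\{|t|\le\widehat L,\ \min_jt_j\le1\}$. All statements below are uniform on this set.

Let $k_j=\lfloor Ne^{-t_j/\widehat b}\rfloor$. Since $1/\widehat b\le1+\widehat\mu$, we have $e^{t_j/\widehat b}/N\le e^{t_j-\widehat L}\le1$, and so $k_j\ge1$. Let $\widetilde t_j$ be the $k_j$-th largest of the values $b/Z_i(s_j)$. Then $\widehat G(t/\widehat b)=F_N(\widetilde t)$. With $t_j^\circ=b\log(N/k_j)$,
\begin{equation}\label{round}
|t_j^\circ-t_j|\le|b/\widehat b-1|\,t_j+1/k_j\le|b/\widehat b-1|\,t_j+2e^{t_j-\widehat L}.
\end{equation}
The variable $e^{-\widetilde t_j/b}$ is a uniform order statistic $U_{k_j:N}$. Writing order statistics as ratios of sums of exponential variables, the strong law gives $\max_k|\log(NU_{k:N}/k)|=O_P(1)$. So $\widetilde t_j-t_j^\circ=O_P(1)$, and Lemma \ref{weighted} applies at $\widetilde t$ and at $\widetilde t_je_j$. At the latter point,
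\[
\Xi_N(\widetilde t_je_j)=e^{-\widetilde t_j}\big\{e^{(\widetilde t_j-t_j^\circ)/b}-1\big\}.
\]
Together with \eqref{round}, this gives
\begin{equation}\label{quant}
|\widetilde t_j-t_j|=O_P(1),\qquad e^{-t_j}|\widetilde t_j-t_j|=O_P(v_N).
\end{equation}
Now put $\omega=\widehat M(t)-M(\widetilde t)$. We have $|\omega|\le\|\widehat M-M\|\,|t|+(a/b)\sum_j|\widetilde t_j-t_j|$, so $\omega=O_P(1)$ and $e^{-|t|}\omega=O_P(v_N)$. Finally,
\[
\widetilde H(t)-H(t)=e^\omega\big\{\Xi_N(\widetilde t)+H(\widetilde t)-H(t)\big\}+(e^\omega-1)H(t).
\]
Here $H(t)\le e^{-|t|}$ and $|H(\widetilde t)-H(t)|\le\sum_j|e^{-\widetilde t_j}-e^{-t_j}|$. By \eqref{quant} and Lemma \ref{weighted}, each term is $O_P(v_N)$.
\end{proof}

\begin{remark}
For two sites $\mu=a/(1-a)$, so the transition is at $a=1/2$ whatever $X$ may be. For the value $a=0.34$ that \citet{AMR18} select on Australian rainfall, all pairs would be in the parametric regime. A larger group leaves it once all but one of its sites have an extremal coefficient for $X$ above about $1.94$. An analogous loss of rate under heavy censoring is known for the product-limit estimator \citep{CL97}.
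\end{remark}

\section{Probabilities of simultaneous exceedances}\label{s5}

Let $p(z)=\PP\{Z(s_j)>z,\ j=1,\dots,K\}$, and let $\widehat p(z)$ be the same probability under the fitted max-mixture $\widehat Z$.

\begin{prop}\label{tail}
Let $Z$ satisfy $A_1$ and $A_2$. For all max-mixtures $Z',Z''$ close enough to $Z$ in the distance $D$,
\[
|G'(t)-G''(t)|\le C\,|t|\,D(Z',Z''),\qquad|t|\le t_0.
\]
Consequently $\sup_{z\ge1/t_0}z\,|\widehat p(z)-p(z)|=O_P(N^{-1/2})$, uniformly over sampling distributions in a neighbourhood of $Z$.
\end{prop}

\begin{proof}
Take $\tau$ as in \eqref{both} and $x_0=\phi(\tau)$. Only $0<|t|\le\tau$ needs an argument. By $A_2$ and Theorem \ref{stab}, all pairwise coefficients of $Y'$ and $Y''$ are at least some $\vartheta>1$. Put $k=\phi(|t|)/x_0\ge1$, so that $|t^{(k)}|=\tau$. For $\#I\ge2$, \eqref{scal} and \eqref{both} give
\[
|S'_I(t)-S''_I(t)|\le Cke^{-(k-1)\vartheta x_0}D\le C\phi(|t|)\,|t|^\vartheta D\le C|t|D.
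\]
For $\#I\le1$ the difference is zero. Hence $|H'(t)-H''(t)|\le C|t|D$. The first claim follows from \eqref{G} and Theorem \ref{stab}. The second follows from \eqref{Dhat} and the identity $p(z)=\sum_J(-1)^{\#J}G(\one_J/z)$.
\end{proof}

In particular, the conditional probabilities $\PP\{Z(s)>z\mid Z(s')>z\}$ used in the application of \citet{AMR18} are estimated at rate $N^{-1/2}$ simultaneously for all $z\ge1/t_0$.

For very rare events, relative error is what matters. The function $p$ is positive, and is a finite sum of powers of $1/z$ multiplied by analytic functions of $1/z$. Hence $p(z)\sim cz^{-1/\eta}$ for some $\eta\in(0,1]$, the coefficient of tail dependence of \citet{LT96}.

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $z_N\to\infty$. We say that $p(z_N)$ is \emph{estimable at $Z$} if there are estimators $\check p_N$ with the following property. Whenever the $N$ observations come from max-mixtures $Z^N$ with $d_H^2(Z^N,Z)=O(1/N)$, the ratio $\check p_N/p^N(z_N)$ tends to $1$ in probability. Here $p^N$ is the function $p$ of $Z^N$. For $\eta<1$, put
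\[
p_N^*=\begin{cases}N^{-1/(2-2\eta)}&\text{if }1/2<\eta<1,\\ N^{-1}&\text{if }\eta\le1/2.\end{cases}
\]

\begin{theorem}\label{horizon}
Let $Z$ satisfy $A_1$ and $A_2$.
\begin{enumerate}
\item[(i)] If $\eta=1$, or if $p(z_N)/p_N^*\to\infty$, then $p(z_N)$ is estimable at $Z$. One may use $\widehat p(z_N)$ when $\eta>1/2$, and the rank-based empirical frequency when $\eta\le1/2$.
\item[(ii)] The condition $p(z_N)/p_N^*\to\infty$ is also necessary in each of the following cases:
\begin{enumerate}
\item[(a)] $K=2$, $a>0$ and $\eta<1$, with no further condition on $\ell_Y$;
\item[(b)] $K\ge2$, $a=0$, $\eta\ne1/2$ and $\ell_Y(x)=\sum_{J\ne\emptyset}c_J\max_{j\in J}x_j$ with all $c_J>0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Case (b) is the inverted version of the model of \citet{MO67}. There $\eta=1/\sum_Jc_J$, which can be any number in $(1/K,1)$. The necessity rests on the next lemma, proved in Appendix C.

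\begin{lemma}\label{storm}
In cases (a) and (b) there are max-mixtures $Z^\eps$ such that, for all small $\eps>0$ and all large $z$,
\[
p^\eps(z)-p(z)\ge\frac{c\eps}z,\qquad d_H^2(Z^\eps,Z)\le\begin{cases}C\eps^2&\text{if }\eta>1/2,\\ C\eps^{1/(1-\eta)}&\text{if }\eta<1/2.\end{cases}
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{horizon}]
(i) Let $\eta>1/2$. Since $z_Np(z_N)$ is of order $p(z_N)^{1-\eta}$, the hypothesis says that $N^{-1/2}/z_N=o(p(z_N))$. As $D\le d_H$, Proposition \ref{tail} shows that both $p^N-p$ and $\widehat p-p^N$ are $O_P(N^{-1/2}/z_N)$ at $z_N$. The claim follows.

Let $\eta\le1/2$. Then $Np(z_N)\to\infty$, and so $N/z_N\to\infty$. Let $\check p_N$ be the proportion of indices $i$ with $R_i(s_j)>Ne^{-1/z_N}$ for all $j$. Fix $\beta>1$. With probability tending to one, $\check p_N$ lies between the empirical frequencies of $\{\min_jZ(s_j)>\beta z_N\}$ and $\{\min_jZ(s_j)>z_N/\beta\}$. Since $|\sqrt{P(A)}-\sqrt{Q(A)}|\le d_H(P,Q)$, these events have probabilities equivalent to $\beta^{\mp1/\eta}p(z_N)$ under $Z^N$. Likewise $p^N(z_N)\sim p(z_N)$. Apply Chebyshev's inequality and let $\beta\to1$.

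(ii) Suppose that $p(z_N)=O(p_N^*)$ along a subsequence, and take $\eps_N=c_1p(z_N)^{1-\eta}$. For small $c_1$, Lemma \ref{storm} gives $Nd_H^2(Z^{\eps_N},Z)\le1/4$. The laws of the two samples are then within total variation distance $1/2$. Yet $p^{\eps_N}(z_N)/p(z_N)$ stays bounded away from $1$. No estimator can have vanishing relative error under both.
\end{proof}

\begin{remark}
If $a=0$ were known, then $p(z)=(1-e^{-1/z})^{\ell_Y(\one)}$ could be estimated whenever $\log(1/p)=o(N^{1/2})$. The possibility of a weak AD component thus reduces the range of extrapolation from exponential to polynomial in $N$. For $\eta=3/4$ one can go down to $N^{-2}$. For $\eta<1/2$ one cannot in general go beyond the range of the data.
\end{remark}

\section{Conclusion}

Neither component of a max-mixture needs to be modelled in order to be estimated. Both are determined by the distribution above a fixed threshold, and they are recovered at the parametric rate, except in the directions where $X$ masks $Y$. The exact cost of masking is given by the exponent $\mu$, and the range of extrapolation by $\eta$.

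Some points remain open. The constant in Proposition \ref{sep} comes from a compactness argument and is not explicit. We have given neither a fast algorithm for $\widehat Z$ nor its limiting distribution. The necessity part of Theorem \ref{horizon} does not cover $\eta=1/2$.

\section*{Appendix A. Proof of Lemma \ref{weighted}}

\emph{A moment bound.} Let $M$ be a nonnegative multiple of a function in $\mathcal L_d$, let $\PP(V\ge t)=e^{-M(t)}$, and put $\theta=M(\one)$. We first show that
\begin{equation}\tag{A.1}\label{mom}
\EE\exp\{2M(V\wedge n)\}\le Ce^{\theta n},\qquad n\ge1,
\end{equation}
with $C$ depending on $M$. This is trivial if $M=0$.

Otherwise write $M$ as in \eqref{spec}, with $\sigma$ of total mass $\theta$. Take a Poisson process of points $(\gamma,q)$, $\gamma>0$, with intensity $\nu=d\gamma\,\sigma(dq)$, and realize $V_j$ as the minimum of $\gamma/q_j$ over its points. Put $A_j(r)=\{\gamma<rq_j\}$ and $A(t)=\bigcup_jA_j(t_j)$. Then $\nu(A(t))=M(t)$, and $A(V\wedge n)$ contains no point.

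Let $J(q)=\{j:q_j=1\}$. Choose $\beta\in(0,1)$ such that every value $J$ taken with positive $\sigma$-mass satisfies
\[
\sigma\{q:\ J(q)=J,\ q_j\le1-\beta\text{ for all }j\notin J\}\ge\beta.
\]
Let $k\ge1$ be an integer, and let $|t|\le n$ with $M(t)\ge\theta n-k$. For each such $J$,
\[
k\ge\int(n-\max_jt_jq_j)\,d\sigma\ge\beta\min\big(n-\max_{j\in J}t_j,\ \beta n\big)\ge\beta^2\big(n-\max_{j\in J}t_j\big).
\]
So, outside a fixed $\nu$-null set, $A(t)$ contains $A_0=\{\gamma<n-k/\beta^2\}$.

The function $r\mapsto\nu(A_j(r)\setminus A_0)$ is continuous and nondecreasing on $[0,n]$. It starts at $0$ and is at most $\theta k/\beta^2$. Round each $t_j$ down to the first point where this function reaches the integer part of its value at $t_j$. This loses at most $d$ in measure. Hence $A(t)$ contains one of at most $(1+\theta k/\beta^2)^d$ fixed sets of measure at least $\theta n-k-d$. Their void probabilities give
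\[
\PP\{M(V\wedge n)\ge\theta n-k\}\le Ck^de^{k-\theta n}.
\]
Multiplying by $e^{2(\theta n-k+1)}$ and summing over $k\ge1$ proves \eqref{mom}.

\emph{The empirical process.} Cover the domain in the lemma by the sets
\[
\mathcal T_{j,n}=\{t:\ t_j\le B,\ n-1\le|t|\le n\},\qquad 1\le j\le K,\quad1\le n\le n^*=\lceil L_N+B\rceil.
\]
The process $\Xi_N$ is the centred empirical mean of the functions $e^{M(t)}\II\{\min(V,1/Y)\ge t\}$. Being multiples of indicators of orthants, they form a VC-subgraph class whose index depends only on $K$. On $\mathcal T_{j,n}$ they have the envelope
\[
e^{Ba/b}\,\exp\{M((V\wedge n)_I)\}\;\II\{|1/Y|\ge n-1\},\qquad I=\{1,\dots,K\}\setminus\{j\}.
\]
It is bounded by $Ce^{\mu n}$. By independence and \eqref{mom}, its second moment is at most $Ce^{(\mu-1)n}$, whatever $\ell_Y$ is.

For such a class, the expected supremum is at most $CN^{-1/2}$ times the $L^2$ norm of the envelope \citep[Theorems 2.6.7 and 2.14.1]{VW96}. Thus
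\[
\EE\sup_{\mathcal T_{j,n}}|\Xi_N|\le CN^{-1/2}e^{(\mu-1)n/2}.
\]
If $\mu\neq1$, the sum over $n\le n^*$ is geometric and of order $v_N$.

If $\mu=1$, we use Talagrand's inequality \citep{Bo02}. With probability at least $1-e^{-y}$,
\[
\sup_{\mathcal T_{j,n}}|\Xi_N|\le C\big\{N^{-1/2}+(y/N)^{1/2}+e^ny/N\big\}.
\]
Take $y=y_0+2\log(1+n^*-n)$. The failure probabilities add up to at most $2Ke^{-y_0}$. Since $e^n\le CN^{1/2}e^{n-n^*}$ and $n^*=O(\log N)$, all these bounds are $O(v_N)$ for fixed $y_0$. \qed

\section*{Appendix B. Proof of Theorem \ref{mask}(ii)}

We use two standard bounds \citep[Theorems 2.2 and 2.5]{Ts09}. Consider hypotheses that are pairwise $2s$ apart. Every estimator errs by at least $s$ under one of them, with probability bounded below, in either of these situations:
\begin{itemize}
\item there are two hypotheses, with bounded Kullback--Leibler divergence;
\item there are $n+1\ge3$, and their divergences from the first are at most $(\log n)/10$.
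\end{itemize}

Let $\varrho=\min(\rho/K,1/2)$. Our hypotheses are $\ell_{Y'}=(1-\varrho)\ell_Y+\varrho\lambda$ with $\lambda\in\mathcal L_K$, so that $Z'\in\mathcal B_\rho$. They are realized by $E=\min\{E^0/(1-\varrho),E^1/\varrho\}$, where $E^0,E^1$ are independent with survival functions $e^{-\ell_Y}$ and $e^{-\lambda}$.

For $\mu<1$, take $\lambda(x)=w|x|+(1-w)\sum_jx_j$ with $w=1/2$ and $w=1/2+N^{-1/2}$. Then $E^1$ is a fixed function of $K+1$ independent exponential variables with rates $w$ or $1-w$. The divergence between the two samples is bounded, which proves the result.

Now let $\mu\ge1$. Number the sites so that $\mu=M(\one-e_K)$, and write $x=(\bar x,y)$ with $y=x_K$.

\emph{Step 1: the hypotheses.} Let $\mathcal E\subset(0,1/2]$ be finite. Let $g$ be smooth, with compact support in $(1,2)^{K-1}$ and $\max|g|=1$, and put $\zeta(\bar x,y)=y\,g(\bar x/y)$. Define
\begin{align*}
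\lambda_0(x)&=\frac13\Big\{\sum_{j<K}x_j+\beta y+\|\bar x\|_2+\frac1{\#\mathcal E}\sum_{\eps\in\mathcal E}\|(\bar x,\eps y)\|_2\Big\},\\
\lambda_\eps(x)&=\lambda_0(x)+\Delta_\eps\,\zeta(\bar x,\eps y),\qquad\eps\in\mathcal E,
\end{align*}
where $\beta\in[2,3]$ is chosen so that $\lambda_0(e_K)=1$. The two functions agree outside the cone $\mathcal C_\eps=\{\eps y<x_j<2\eps y,\ j<K\}$, and $\|\lambda_\eps-\lambda_0\|=\Delta_\eps\eps$.

For $I\neq\emptyset$, the mixed derivative $(-1)^{\#I+1}\partial_I\|x\|_2$ is a positive multiple of $\|x\|_2^{1-2\#I}\prod_{j\in I}x_j$. It has the same degree of homogeneity as $\partial_I\zeta$. So there is $c_2\in(0,1/2)$ such that $(-1)^{\#I+1}\partial_I\lambda_\eps\ge0$ whenever $0\le\Delta_\eps\le c_2/\#\mathcal E$. Under this condition $e^{-\lambda_\eps}$ is a survival function with density
\[
f_\eps=e^{-\lambda_\eps}\sum_\pi\prod_{I\in\pi}|\partial_I\lambda_\eps|,
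\]
where $\pi$ runs over the partitions of $\{1,\dots,K\}$. Being homogeneous and normalized, $\lambda_\eps$ belongs to $\mathcal L_K$. The same holds for $\lambda_0$, with density $f_0$.

\emph{Step 2: comparison of the densities.} Put $w_{\{K\}}=1$, and for the other nonempty sets
\[
w_I=(\eps y)^{1-\#I}\ \text{ if }K\notin I,\qquad w_I=y^{-1}(\eps y)^{2-\#I}\ \text{ if }K\in I.
\]
On $\mathcal C_\eps$, homogeneity gives $|\partial_I(\lambda_\eps-\lambda_0)|\le C\Delta_\eps w_I$. Also $|\partial_I\lambda_0|\le Cw_I$ there, with $C$ independent of $\mathcal E$. For singletons this is the Lipschitz property. For larger sets it follows from the formula in Step 1, because $R=\|(\bar x,\eps'y)\|_2$ satisfies $R\ge\eps y$ and $\eps'^2y\le R^2/y$ for every $\eps'\in\mathcal E$.

For every partition, $\prod_{I\in\pi}w_I\le(\eps y)^{2-K}(1+y)^{K-1}/y$. The partition into $\{1,\dots,K-1\}$ and $\{K\}$ shows that $f_0\ge ce^{-\lambda_0}(\eps y)^{2-K}$ on $\mathcal C_\eps$. Since $\lambda_0\ge y$ and $|\lambda_\eps-\lambda_0|\le\Delta_\eps\eps y\le y/4$, we obtain
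\[
\frac{(f_\eps-f_0)^2}{f_0}\le C\Delta_\eps^2(\eps y)^{2-K}y^{-2}(1+y)^{2K}e^{-y/2}\,\II_{\mathcal C_\eps}.
\]
The section of $\mathcal C_\eps$ at height $y$ has volume $(\eps y)^{K-1}$. Hence
\begin{equation}\tag{B.1}\label{slice}
\int\frac{(f_\eps-f_0)^2}{f_0}\,d\bar x\le C\Delta_\eps^2\,\eps\,y^{-1}(1+y)^{2K}e^{-y/2}.
\end{equation}

\emph{Step 3: masking.} We have $\phi(b/Z')=\phi(V)\vee E$. Put $U=\varrho\,\phi(V)$. Then $Z'$ is a function of $X$, $E^0$ and
\[
O=(U_1\vee E^1_1,\ \dots,\ U_{K-1}\vee E^1_{K-1},\ E^1_K).
\]
Condition on $X$, and let $y_*=\max_{j<K}U_j/(2\eps)$. The distribution function of $O$ at $x$ is
\[
\II\{x_j\ge U_j,\ j<K\}\;\PP(E^1\le x).
\]
As $\lambda_\eps=\lambda_0$ on the faces of the orthant, the last factor is the same under both hypotheses when $x\notin\mathcal C_\eps$. If $y<y_*$ and the indicator equals one, then $x\notin\mathcal C_\eps$. So the two conditional laws of $O$ agree on $\{y<y_*\}$.

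By the Cauchy--Schwarz inequality, their $\chi^2$-divergence is therefore at most the integral of \eqref{slice} over $y\ge y_*$. Moreover,
\[
\PP(y_*\le y)=\exp\{-\mu\,\phi(2\eps y/\varrho)\}\le(2\eps y/\varrho)^\mu.
\]
Averaging over $X$, the $\chi^2$-divergence for one observation is at most $C\Delta_\eps^2\eps^{1+\mu}$. The Kullback--Leibler divergence for the sample is thus at most $CN\Delta_\eps^2\eps^{1+\mu}$.

\emph{Step 4: choice of scales.} If $\mu>1$, take $\mathcal E=\{v_N\}$ and $\Delta_\eps=c_2$. The two hypotheses are $\varrho c_2v_N$ apart, and the divergence is bounded.

If $\mu=1$, let $\mathcal E$ consist of the powers of $2$ in $[N^{-1/4},1/2]$, and take $\Delta_\eps=c_3v_N/\eps$. This is at most $c_2/\#\mathcal E$ for large $N$. The cones are disjoint, so the hypotheses are pairwise at least $\varrho c_3v_N$ apart. The divergences are at most $Cc_3^2\log\log N$, which is below $(\log\#\mathcal E)/10$ for small $c_3$. \qed

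\section*{Appendix C. Proof of Lemma \ref{storm}}

In both cases $\theta=\ell_Y(\one)$ equals $1/\eta$.

\emph{Case (a).} Here $1<\theta<2$, and $X$ has independent coordinates because $\chi=0$. Let
\[
\lambda(t)=\frac23\int_1^2\max\{wt_1,(3-w)t_2\}\,dw,\qquad R(t)=t_1+t_2-\lambda(t)\in[0,|t|].
\]
The function $\lambda\in\mathcal L_2$ has a locally Lipschitz gradient on the open quadrant. Its mixed derivative is $-\omega$, where $\omega(t)=6t_1t_2/(t_1+t_2)^3$ on the cone $\mathcal C=\{1/2<t_1/t_2<2\}$ and $\omega=0$ elsewhere.

Define $Z^\eps$ by replacing $a\ell_X$ with $(a-\eps)(t_1+t_2)+\eps\lambda$. Then $G^\eps=Ge^{\eps R}$. The margins are unchanged, so $p^\eps(z)-p(z)=(G^\eps-G)(\one/z)\ge c\eps/z$.

Split the law $P_\eps$ of $1/Z^\eps$ according to which component supplies each coordinate:
\[
P_\eps(dt)=e^{-a(t_1+t_2)+\eps R(t)}\big\{\beta_0(dt)+h_1\beta_1(dt)+h_2\beta_2(dt)+(h_1h_2+\eps\omega)H(bt)\,dt\big\}.
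\]
Here $h_j=a-\eps+\eps\partial_j\lambda\in[a-\eps,a]$. With $T=1/(bY)$, the measure $\beta_0$ is the law of $T$, $\beta_1(dt)=dt_1\,\PP(T_1>t_1,T_2\in dt_2)$, and $\beta_2$ is defined symmetrically. Therefore
\[
\frac{dP_\eps}{dP_0}=e^{\eps R}\{1+O(\eps)+\eps q\},
\]
where $q$ is the density of $\omega G\,dt$ with respect to $P_0$. As $P_0\ge a^2G\,dt$, the function $q$ is bounded outside any neighbourhood of the origin. Since $P_0$ has exponential margins, it remains to show that $q^2$ is $P_0$-integrable near the origin. The $\chi^2$-divergence, and hence $d_H^2$, will then be $O(\eps^2)$.

The distribution $-\partial_1\partial_2\ell_Y$ is a nonnegative measure, so the law of $E$ dominates $e^{-\ell_Y}\partial_1\ell_Y\,\partial_2\ell_Y\,dx$. By Euler's relation, $x_1\partial_1\ell_Y(x)\ge\theta\min(x_1,x_2)-x_2$ almost everywhere, and symmetrically for $\partial_2\ell_Y$. For small $t\in\mathcal C$, we have $x=\phi(bt)=\log(1/|t|)\one+O(1)$. Both derivatives are then at least $(\theta-1)/2$, and $e^{-\ell_Y(x)}\ge c|t|^\theta$. Changing variables gives $P_0(dt)\ge c|t|^{\theta-2}dt$ there. Thus, near the origin,
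\[
\int q^2\,dP_0=\int q\,\omega G\,dt\le C\int_{|t|\le1}|t|^{-2}\,|t|^{2-\theta}\,dt<\infty,
\]
because $\theta<2$.

\emph{Case (b).} Let $Z^\eps=\max\{\eps X_0,(1-\eps)Y\}$, where $X_0$ is one unit Fr\'echet variable common to all sites. With $r=1/z$,
\[
p^\eps(z)-p(z)=1-e^{-\eps r}+e^{-\eps r}(1-e^{-(1-\eps)r})^\theta-(1-e^{-r})^\theta=\eps r\{1+O(r^{\theta-1})\}.
\]
Let $T=1/Y=\phi(E)$. Then $1/Z^\eps=(T\wedge T_0)/(1-\eps)$, where $T_0$ is exponential with rate $\eps'=\eps/(1-\eps)$. Hence
\[
d_H(Z^\eps,Z)\le d_H(T/(1-\eps),T)+d_H(T\wedge T_0,T).
\]

We may write $E_j=\min_{J\ni j}\xi_J$, with independent exponential variables $\xi_J$ of rates $c_J$. The set $\Gamma_y=\{j:E_j\le y\}$ is then a Markov chain in $y$, and every jump to a larger set has a positive rate. Divide the orthant into cones according to the order of the coordinates and their ties. On each cone, $\ell_Y$ is a linear function $\sum_k\alpha_kx_k$ of the distinct values $x_k$. The density of these values is a positive constant times $e^{-\ell_Y}$.

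On the corresponding cone, the density of $T$ is proportional to $\prod_k(1-e^{-t_k})^{\alpha_k-1}e^{-t_k}$. Dilations preserve each cone, and the score for a dilation is bounded by $C(1+|t|)$. So the first distance is $O(\eps)$.

The second distance is that between $E\vee W$ and $E$, where $W=\phi(T_0)$ satisfies $\PP(W\le y)=(1-e^{-y})^{\eps'}$. Consider a point whose minimum $y$ is attained exactly on $J$. The vector $E\vee W$ takes this value in two ways: either $W<y$, or $W=y$ and $\Gamma_y=J$. The first jump of $\Gamma$ is to $J$ at time $y$ with density $c_Je^{-\theta y}$. By the Markov property, the likelihood ratio is $e^{-\eps'\phi(y)}(1+\eps'q)$, where
\[
0\le q=\frac{\PP(\Gamma_y=J)}{(e^y-1)\,c_Je^{-\theta y}}\le\frac{e^{(\theta-1)y}}{c_J}.
\]
The last step uses $\PP(\Gamma_y=J)\le1-e^{-y}$. Now $\min_jE_j$ is exponential with rate $\theta$, and $(\sqrt{1+u}-1)^2\le\min(u^2,u)$ for $u\ge0$. Therefore
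\[
d_H^2(E\vee W,E)\le C\eps^2+C\int_0^\infty\min\big(\eps^2e^{(\theta-2)y},\ \eps e^{-y}\big)\,dy.
\]
This is $O(\eps^2)$ if $\theta<2$. If $\theta>2$, splitting the integral at $e^{(\theta-1)y}=1/\eps$ gives $O(\eps^{\theta/(\theta-1)})=O(\eps^{1/(1-\eta)})$. \qed

\end{document}
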